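# A FIRST-PASSAGE PROOF OF THE CALIBRATION BOUND FOR DISTRIBUTIONAL BALANCING WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under covariate shift, a target score distribution can be estimated by reweighting source calibration scores. Anonymous (2027) bounds the uniform error of this estimate by covariate imbalance, approximation error, target sampling error, and a term in the effective sample size. The proof combines a ghost sample, Rademacher symmetrization, Doob's maximal inequality, and McDiarmid's inequality. We give a short proof that uses none of these. We average the empirical process over its first passages above levels near its maximum. Deleting one observation barely changes this average, and a one-variable covariance estimate then gives the tail bound. The only probabilistic inequalities quoted are Markov's and Cauchy–Schwarz. The hypotheses are unchanged, and the factor $4+\sqrt{\frac12\log(2/\delta)}$ improves to $\sqrt2+\sqrt{\frac12\log(4/\delta)}$. We also shorten the proof of the accompanying separation between Gaussian and Matérn balancing.

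## 1 INTRODUCTION

Split conformal prediction takes its threshold from a sample of calibration scores. When the deployment population has a different covariate law, those scores must be reweighted. A known density ratio supplies exact weights (Tibshirani et al., 2019). Otherwise, weights can be fitted by matching the source covariates to an unlabeled target sample. Laghuvarapu et al. (2026) analyze this approach for kernel mean matching. Anonymous (2027), called the *source paper* below, treats general discrepancies. Its main theorem, Theorem 1, controls the weighted score distribution simultaneously at all thresholds.

The difficulty in that theorem is a Kolmogorov–Smirnov bound with unequal weights and non-identically distributed observations. The classical inequality of Massart (1990) allows neither feature. The source paper proceeds in stages. It introduces an independent copy of the scores, inserts random signs, sorts the scores to obtain a martingale, and applies Doob's inequality. This bounds an expectation, which McDiarmid's inequality converts into a tail bound.

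Our argument stays with the original sample. The location of the maximum of an empirical process is unstable, since one observation can move it a long way. Consider instead the first location at which the process exceeds a level drawn uniformly from a short interval below its maximum. One observation changes the distribution function of this location by at most its weight divided by the length of the interval. This stability is all that the proof needs.

This note makes two contributions: **(i) An elementary proof of the calibration bound.** One self-contained lemma yields Theorem 1 of the source paper in full generality, with a smaller constant. **(ii) A shorter proof of the spectral separation.** The same lemma reduces Theorem 2 of the source paper to the limit of a single weighted cosine moment.

Appendix A compares earlier arguments and credits the ideas used. Appendices B and C contain the complete proofs.

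## 2 Setup and Notation

### 2.1 Samples and scores

We use the model of the source paper. The source and target covariate laws $P$ and $Q$ on $\mathbb R^d$ share a conditional response law. A $\sigma$-field $\mathcal H$ records the training information and fixes a real-valued score $S(x,y)$.

The calibration pairs $(X_i,Y_i)_{i\le n}$ are iid from the source. The balancing covariates $Z_{1:m}$ and the optional validation covariates $V_{1:v}$ are iid from $Q$. The three samples and $\mathcal H$ are mutually independent. Writing $Qf=\int f\,dQ$, set

$$S_i=S(X_i,Y_i),\qquad h_s(x)=\Pr\{S(X,Y)\le s\mid X=x,\mathcal H\},\qquad F_{\rm tar}(s)=Qh_s.$$

### 2.2 Weighted calibration

Weights $w_i\ge0$ with $\sum_iw_i=1$ are *response-free* if they are measurable with respect to

$$\mathcal C=\mathcal H\vee\sigma(X_{1:n},Z_{1:m},V_{1:v}).$$

The source paper denotes them by $\pi_i$. Define

$$\widehat P_w=\sum_iw_i\delta_{X_i},\qquad \widehat Q_m=\frac1m\sum_j\delta_{Z_j},\qquad \widehat F_w(s)=\sum_iw_i\mathbf 1\{S_i\le s\},\qquad \mathrm{ESS}(w)=\frac1{\sum_iw_i^2}.$$

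The prediction set at level $\tau$ is $\{y:S(x,y)\le\widehat q_\tau\}$, where $\widehat q_\tau=\inf\{s:\widehat F_w(s)\ge\tau\}$. Given the data, its target coverage is $F_{\rm tar}(\widehat q_\tau)$.

## 3 COVERAGE ANALYSIS

### 3.1 The transfer hypothesis

A *balance–transfer pair* consists of a symmetric discrepancy $D$ and a seminorm $\|\cdot\|_D^\star$, both fixed by $\mathcal H$, such that

$$|Rf-R'f|\le\|f\|_D^\star\,D(R,R')\tag{1}$$

for all admissible functions $f$ and laws $R,R'$. The admissible laws include $Q$, $\widehat Q_m$ and $\widehat P_w$.

**Assumption 1.** *The laws $P$ and $Q$ are supported on a compact set $\mathcal X$. There are constants $B_D,\varepsilon_D$ such that every $h_s$ has an admissible approximant $g_s$ with $\|g_s\|_D^\star\le B_D$ and $\sup_{\mathcal X}|h_s-g_s|\le\varepsilon_D$.*

Let $\mathfrak r_{m,D}(\eta)$ be any $\mathcal H$-measurable radius with $\Pr\{D(\widehat Q_m,Q)>\mathfrak r_{m,D}(\eta)\mid\mathcal H\}\le\eta$.

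### 3.2 The finite-sample bound

**Theorem 1.** *Take a balance–transfer pair satisfying Assumption 1, response-free weights $w$, and $\delta\in(0,1)$. Given $\mathcal H$, with probability at least $1-\delta$,*

$$\sup_{s\in\mathbb R}|F_{\rm tar}(s)-\widehat F_w(s)|\le B_DD(\widehat P_w,\widehat Q_m)+2\varepsilon_D+B_D\mathfrak r_{m,D}(\delta/2)+\frac{\sqrt2+\sqrt{\frac12\log(4/\delta)}}{\sqrt{\mathrm{ESS}(w)}}.\tag{2}$$

The source paper states (2) with numerator $4+\sqrt{\frac12\log(2/\delta)}$. Its statement follows for every $\delta$, because the square root is subadditive and $\sqrt2+\sqrt{\frac12\log2}<4$. At $\delta=0.05$, the numerator falls from about $5.36$ to about $2.89$. Scores may have atoms and ties.

Since $\widehat F_w(\widehat q_\tau)\ge\tau$, on the same event the coverage is at least $\tau$ minus the right side of (2).

### 3.3 Spectral separation

The source paper's second theorem concerns covariates $X=(\cos\theta,\sin\theta)$ on the unit circle. Put $K=\lceil\log n\rceil$ and $g(\theta)=\cos K\theta$. Let $P$ be uniform, and let $dQ/dP=r=1+0.8g$. The response is $Y=\xi(U+2B)$. Given $\theta$, its three ingredients are independent: $\xi$ is a symmetric sign, $U\sim\mathrm{Unif}(0,1)$, and $B\sim\mathrm{Bernoulli}\{(1+g(\theta))/2\}$. The score is $|y-\widehat c_n|$, where $\widehat c_n$ is either zero or the mean of $2n$ independent source training responses.

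Let $D$ be the maximum mean discrepancy of one of the kernels

$$k_G(x,x')=e^{-\|x-x'\|^2/2},\qquad k_M(x,x')=(1+\sqrt3\|x-x'\|)e^{-\sqrt3\|x-x'\|}.$$

Take $m=n$ and $\lambda_n=c_\lambda\log(n)/n$ with $c_\lambda>0$. Let $\widehat w$ be response-free and minimize

$$\mathcal J(w)=D^2(\widehat P_w,\widehat Q_n)+\lambda_nn\sum_iw_i^2$$

over probability vectors with $\max_iw_i\le5/n$, up to an additive error $O(1/n)$.

**Theorem 2** (Anonymous, 2027). *For the Matérn kernel $k_M$,*

$$\|\widehat F_{\widehat w}-F_{\rm tar}\|_\infty=O_p\!\left(\frac{(\log n)^{5/2}}{\sqrt n}\right),\qquad F_{\rm tar}(\widehat q_{0.9})\xrightarrow{p}0.90.$$

*For the Gaussian kernel $k_G$,*

$$\|\widehat w-n^{-1}\mathbf 1\|_1\xrightarrow{p}0,\qquad F_{\rm tar}(\widehat q_{0.9})\xrightarrow{p}0.86.$$

## 4 Discussion

The proof of Theorem 1 shows why uniformity over thresholds costs only a constant multiple of $\sigma=\mathrm{ESS}^{-1/2}$. Averaging over levels within $a$ of the maximum loses $a/2$. Removing the influence of each observation on its own summand loses $\sigma^2/a$ in total. The sum is smallest at $a=\sqrt2\sigma$, where it equals $\sqrt2\sigma$. Both estimates hold for every realization of the sample.

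**Limitations.** The argument uses the ordering of thresholds and is not a replacement for symmetrization over general function classes. We do not claim that $\sqrt2$ is optimal. The new argument concerns Theorem 1. Our proof of Theorem 2 removes several steps from the original but keeps its overall strategy.

## A RELATED BOUNDS AND PROOF METHODS

**Conformal calibration.** The closest work is the source paper and Laghuvarapu et al. (2026). The latter proves the transfer inequality for kernels and a coverage bound with an ESS term for distinct scores. The decomposition in Appendix B.2 comes from these two papers. For a known density ratio, Pournaderi (2026) avoids uniform convergence by working at one population quantile. That argument bounds coverage but does not give the supremum in (2).

**Empirical distribution functions.** Massart (1990) and the short martingale proof of Reeve (2024) concern iid observations with equal weights. Bretagnolle (1981) allows different laws, again with equal weights. Singh (1975) allows general weights, but even for equal weights his bound has a prefactor of order $\sqrt n$ at a fixed standardized deviation. Marcus & Zinn (1984) treat weighted, non-identically distributed samples by symmetrization. The simplest earlier proof we know that gives the source paper's bound for all $\delta$ is its own symmetrization argument. Table 1 compares it with ours.

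Table 1: Ingredients of the two proofs of Theorem 1.

| Task | Source paper | This note |
|---|---|---|
| Control the supremum | Ghost sample, Jensen's inequality, random signs, sorting, Doob's $L^2$ inequality | The deterministic inequality (5) |
| Obtain the tail | McDiarmid's inequality, quoted | The covariance estimate (6), proved here |

**Origins of the ideas.** Bounding a maximum through a stable, randomized near-maximizer is an idea from adaptive data analysis (Bassily et al., 2016; Steinke & Ullman, 2017). First passage above a random level is the selection rule of the sparse vector technique (Dwork & Roth, 2014). Deleting one observation is the standard device of algorithmic stability (Bousquet & Elisseeff, 2002). Variance bounds under exponential tilting go back to Hoeffding (1963) and are applied coordinatewise by Maurer (2012). The differential inequality for the moment generating function follows the pattern of Chatterjee (2007). Our contribution is inequality (5) and its direct use for the tail bound. We know of no earlier occurrence of it.

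## B Proof of the calibration bound

### B.1 A first-passage bound for weighted empirical processes

**Lemma 1.** *Let $S_1,\dots,S_n$ be independent real random variables with distribution functions $F_1,\dots,F_n$. Let $w_i\ge0$ be constants with $\sigma^2=\sum_iw_i^2>0$, and put*

$$A(s)=\sum_iw_i\big(\mathbf 1\{S_i\le s\}-F_i(s)\big).$$

*Then $\Pr\{\sup_s|A(s)|>(\sqrt2+u)\sigma\}\le2e^{-2u^2}$ for every $u>0$.*

*Proof.* The path $A$ is right-continuous, has left limits, and tends to $0$ at $\pm\infty$. Set $A(-\infty)=0$. Suprema over open intervals may be taken over the rationals, so all quantities below are measurable. Replacing each $S_i$ by $-S_i$ turns $A(s)$ into $-A((-s)^-)$, whose supremum is $\sup(-A)$. It therefore suffices to bound the tail of $G=\sup A$ by $e^{-2u^2}$.

*Average over first passages.* Put $a=\sqrt2\sigma$. For $x<G$, let $T_x=\inf\{s:A(s)>x\}\in[-\infty,\infty)$. Right-continuity gives $A(T_x)\ge x$. For real $y$, we have $y\le T_x$ exactly when $\sup_{t<y}A(t)\le x$. Hence

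$$p(y):=\frac1a\int_{G-a}^G\mathbf 1\{y\le T_x\}\,dx=\min\Big\{1,\ \frac{\sup A-\sup_{t<y}A(t)}a\Big\}.\tag{3}$$

Since $F_i(T_x)=\int\mathbf 1\{y\le T_x\}\,dF_i(y)$, averaging $x\le A(T_x)$ over $x\in(G-a,G)$ yields

$$G-\frac a2\le\sum_iw_i\Big\{p(S_i)-\int p\,dF_i\Big\}.\tag{4}$$

*Delete one jump.* The path $A_i(s)=A(s)-w_i\mathbf 1\{S_i\le s\}$ does not depend on $S_i$. Define $p_i$ by the last expression in (3), with $A_i$ in place of $A$. The numerator in (3) is the positive part of $\sup_{s\ge y}\inf_{t<y}\{A(s)-A(t)\}$. Deleting the jump lowers each of these increments by $0$ or $w_i$. Thus $p_i\le p\le p_i+w_i/a$, and (4) gives

$$G\le\frac a2+\frac{\sigma^2}a+\sum_iw_iW_i=\sqrt2\sigma+\sum_iw_iW_i,\qquad W_i:=p_i(S_i)-\int p_i\,dF_i.\tag{5}$$

*Tilt one variable.* Fix all scores except $S_i$, and let $E_i$ integrate over $S_i$. Then $E_iW_i=0$, the variable $W_i$ lies in an interval of length $1$, and $G$ lies in $[\sup A_i,\ \sup A_i+w_i]$.

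The function $\beta\mapsto E_i(W_ie^{\beta G})/E_ie^{\beta G}$ vanishes at $0$. Its derivative is the covariance of $W_i$ and $G$ under the law proportional to $e^{\beta G}dF_i$. A variable confined to an interval has standard deviation at most half the interval's length, so this covariance is at most $w_i/4$ by Cauchy–Schwarz. Consequently,

$$E_i(W_ie^{\beta G})\le\frac{\beta w_i}4E_ie^{\beta G},\qquad\beta\ge0.\tag{6}$$

Multiply (5) by $e^{\beta G}$, take expectations, and apply (6). As $G$ is bounded,

$$\frac d{d\beta}\log Ee^{\beta G}=\frac{E(Ge^{\beta G})}{Ee^{\beta G}}\le\sqrt2\sigma+\frac{\beta\sigma^2}4.$$

Integration gives $Ee^{\beta(G-\sqrt2\sigma)}\le e^{\beta^2\sigma^2/8}$. Markov's inequality with $\beta=4u/\sigma$ now gives $\Pr\{G>(\sqrt2+u)\sigma\}\le e^{-2u^2}$. □

*Remark 1.* Taking expectations in (5) gives $EG\le\sqrt2\sigma$, and hence $E\sup|A|\le2\sqrt2\sigma<4\sigma$. A reader who accepts McDiarmid's inequality, as the source paper does, can therefore recover its bound from (5) alone.

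### B.2 Proof of Theorem 1

*Proof.* Given $\mathcal C$, the weights are constants and the scores are independent with distribution functions $F_i(s)=h_s(X_i)$. The process in Lemma 1 is then $A(s)=\widehat F_w(s)-\widehat P_wh_s$, with $\sigma=\mathrm{ESS}(w)^{-1/2}$. Assumption 1 and two applications of (1) give, for all $s$,

$$\begin{aligned}|F_{\rm tar}(s)-\widehat F_w(s)|&\le2\varepsilon_D+|Qg_s-\widehat P_wg_s|+|A(s)|\\&\le2\varepsilon_D+B_DD(\widehat P_w,\widehat Q_m)+B_DD(\widehat Q_m,Q)+\sup|A|.\end{aligned}$$

Take $u=\sqrt{\frac12\log(4/\delta)}$. By Lemma 1, the event $\sup|A|>(\sqrt2+u)\sigma$ has probability at most $\delta/2$ given $\mathcal C$, and hence given $\mathcal H$. The event $D(\widehat Q_m,Q)>\mathfrak r_{m,D}(\delta/2)$ also has probability at most $\delta/2$ given $\mathcal H$. Outside these two events, (2) holds. □

## C Proof of the spectral separation

The affine score identity, the two comparison weight vectors, and the integration by parts below come from Appendix F of the source paper. We do not need its Bessel functions, its Fourier expansion of the discrepancy, or its argument for convergence of the fitted quantile.

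### C.1 One moment determines coverage

Put $\widehat z=\sum_i\widehat w_ig(\theta_i)$ and $\widehat q=\widehat q_{0.9}$. For $j=0,1$, let $L_j$ be the continuous distribution function of $|\xi(U+2j)-\widehat c_n|$ given $\widehat c_n$, and set

$$\Psi_z=\frac{1-z}2L_0+\frac{1+z}2L_1.$$

The conditional score distribution at $\theta$ is $\Psi_{g(\theta)}$. Since $Qg=0.4$, we have $F_{\rm tar}=\Psi_{0.4}$. Apply Lemma 1 given $\mathcal C$. As $\sum_i\widehat w_i^2\le5/n$, it gives $\|\widehat F_{\widehat w}-\Psi_{\widehat z}\|_\infty=O_p(n^{-1/2})$. In particular,

$$\|\widehat F_{\widehat w}-F_{\rm tar}\|_\infty\le\tfrac12|\widehat z-0.4|+O_p(n^{-1/2}).\tag{7}$$

Also $\Psi_{\widehat z}(\widehat q)\xrightarrow{p}0.9$, because $\Psi_{\widehat z}$ is continuous and $\widehat F_{\widehat w}(\widehat q^{\,-})\le0.9\le\widehat F_{\widehat w}(\widehat q)$.

Suppose that $\widehat z\xrightarrow{p}z\in\{0,0.4\}$. With probability tending to one, $\Psi_{\widehat z}(\widehat q)>(1-\widehat z)/2$, which forces $L_1(\widehat q)>0$. Since $EY=0$ and $|Y|\le3$, we also have $|\widehat c_n|<1/2$ with probability tending to one. The two score components then lie on opposite sides of $3/2$, so $L_0(\widehat q)=1$. On these events $1-\Psi_b(\widehat q)$ is proportional to $1+b$, and therefore

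$$F_{\rm tar}(\widehat q)=1-\frac{1.4}{1+\widehat z}\{1-\Psi_{\widehat z}(\widehat q)\}\xrightarrow{p}1-\frac{0.14}{1+z}.\tag{8}$$

The limit is $0.90$ for $z=0.4$ and $0.86$ for $z=0$.

### C.2 One kernel coefficient

Let $\phi$ be the kernel's feature map, so that $\|\phi\|=1$ and $D(R,R')=\|R\phi-R'\phi\|$. On the circle, $\langle\phi(\theta),\phi(\theta')\rangle=\kappa(\theta-\theta')$ for an even periodic function $\kappa$. Put

$$\mu=\frac1\pi\int_0^\pi\kappa(t)\cos Kt\,dt,\qquad \psi=P(g\phi).$$

The cosine addition formula gives $\langle\psi,\phi(\theta)\rangle=\mu g(\theta)$, and hence $\|\psi\|^2=\mu/2$. From $Q\phi-P\phi=0.8\psi$, and from Cauchy–Schwarz applied to $\langle\psi,\widehat P_{\widehat w}\phi-Q\phi\rangle$, we get

$$D^2(P,Q)=0.32\mu,\qquad 2\mu(\widehat z-0.4)^2\le D^2(\widehat P_{\widehat w},Q).\tag{9}$$

For the Gaussian kernel, $\kappa(t)=e^{-1}\sum_{j\ge0}\cos^j(t)/j!$. The terms with $j<K$ are orthogonal to $\cos Kt$. Since $n\le e^K$,

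$$\mu\le e^{-1}\sum_{j\ge K}\frac1{j!}\le\frac1{K!}=o(1/n).\tag{10}$$

For the Matérn kernel, $\kappa(t)=\{1+2\sqrt3\sin(t/2)\}e^{-2\sqrt3\sin(t/2)}$ on $[0,2\pi]$. This expression is smooth and symmetric about $\pi$, and it equals $1-\frac32t^2+\sqrt3t^3+O(t^4)$ as $t\downarrow0$. Thus $\kappa'(0)=\kappa'(\pi)=\kappa'''(\pi)=0$ and $\kappa'''(0^+)=6\sqrt3$. Integrating by parts four times gives

$$\pi K^4\mu=6\sqrt3+\int_0^\pi\kappa^{(4)}(t)\cos Kt\,dt=6\sqrt3+O(1/K),\tag{11}$$

where one further integration by parts bounds the integral.

### C.3 Proof of Theorem 2

*Proof.* For $\rho\in\{1,r\}$, let $w_i^\rho=\rho(\theta_i)/\sum_j\rho(\theta_j)$. An average of $n$ iid Hilbert-space vectors of norm at most $2$ has mean-square error at most $4/n$. Apply this to $\rho(\theta_i)$, $\rho(\theta_i)\phi(\theta_i)$ and $\phi(Z_j)$. It follows that $\max_iw_i^\rho\le5/n$ with probability tending to one, and that

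$$D(\widehat P_{w^\rho},\rho P)+D(\widehat Q_n,Q)=O_p(n^{-1/2}).\tag{12}$$

For the Matérn kernel, compare $\widehat w$ with $w^r$. Since $rP=Q$, with probability tending to one,

$$D^2(\widehat P_{\widehat w},\widehat Q_n)\le\mathcal J(w^r)+O(1/n)\le5\lambda_n+O_p(1/n).$$

By (9), (11) and (12), $|\widehat z-0.4|=O_p\big(K^2\sqrt{\log(n)/n}\big)$. Equations (7) and (8) give both Matérn conclusions.

For the Gaussian kernel, compare $\widehat w$ with $w^1=n^{-1}\mathbf 1$. By (9), (10) and (12), $\mathcal J(w^1)=\lambda_n+O_p(1/n)$. Hence, by Cauchy–Schwarz,

$$\|\widehat w-n^{-1}\mathbf 1\|_1^2\le n\sum_i\widehat w_i^2-1\le\frac{\mathcal J(\widehat w)}{\lambda_n}-1\le O_p(1/\log n).$$

Since $|g|\le1$ and $n^{-1}\sum_ig(\theta_i)=O_p(n^{-1/2})$, this implies $\widehat z\xrightarrow{p}0$. Equation (8) gives limiting coverage $0.86$. □
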